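# Weakly Dependent Populations Split into Opposite Causal Structures: Sharp Limits for Causal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned about unlabeled subpopulations when each is assumed only to be Markov and faithful to an ancestral graph. Markham, Das and Grosse-Wentrup propose to cluster such data using a kernel related to the Hamming distance between graphs. We show that even maximal Hamming distance gives no recovery guarantee. There is an open set of densities, each of which is, for *every* bidirected graph, an equal mixture of a density faithful to that graph and one faithful to its complement. More generally, we characterize the tuples of ancestral graphs into which every density near independence can be split. We also determine how stably this can be done. For \(m\) variables and a fixed number of clusters, the optimal worst-case Lipschitz constant is \(\Theta(m)\) for directed acyclic graphs, \(m^{\Theta(\log m)}\) with latent confounding, and \(2^{\Theta(m)}\) when selection bias is also allowed. If only pairwise distance covariances are prescribed, the ambiguity persists at a radius independent of \(m\), even for disjoint clusters.

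## 1 Introduction

Observational data often pool individuals governed by different causal mechanisms. A single graph fitted to such data may describe none of them, so it is natural to cluster the samples first and learn a graph in each cluster.

Markham, Das and Grosse-Wentrup (2022) develop a nonparametric version of this idea. They represent an ancestral graph by the bidirected graph of its unconditional dependencies. They then relate the Hamming distance between these representatives to a kernel built from distance covariance. Their modeling assumptions are the Markov condition and faithfulness. Their theorems compare sets of samples that are already separated. The natural improvement would be a guarantee for pooled samples: subpopulations whose graphs are far enough apart should be recoverable, at least approximately and outside exceptional cases.

Three variables show the obstacle. Let \(p\) be a density on \([0,1]^3\) that is close to 1 and has uniform marginals, and let \(p^{13}\) be its marginal on coordinates 1 and 3. Put \(p_2=2p^{13}-1\) and \(p_1=2p-p_2\). Then \(p\) is an equal mixture of \(p_1\), which is Markov to \(1\leftrightarrow2\leftrightarrow3\), and \(p_2\), which is Markov to the complementary graph. Any other pair of coordinates would have served equally well.

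For larger graphs the Markov constraints are nonlinear and can be exponentially numerous. Our main contribution is to show that the obstacle survives, even under faithfulness. Theorem 9 gives an exact graphical criterion, which every bidirected graph and its complement satisfy. Consequently, no method can estimate the graphs better than random guessing in the worst case, even from the exact pooled distribution (Corollary 13).

We also determine how much a splitting must amplify changes in the pooled density. Theorems 9 and 12 give the following orders for a fixed number of equally weighted clusters, and for rules that split the uniform density into uniform densities.

| Graphs allowed | Optimal worst-case Lipschitz constant |
|---|---|
| Directed acyclic graphs (DAGs) | \(\Theta(m)\) |
| Ancestral graphs without undirected edges | \(m^{\Theta(\log m)}\) |
| All ancestral graphs | \(2^{\Theta(m)}\) |

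After reviewing related work, we develop the construction in Sections 2.1–2.4 and prove the matching lower bounds in Section 2.5. Section 3 applies the results to graph recovery and treats distance covariance. Section 4 describes what remains open.

### 1.1 Related Work

Mixtures of product distributions are identifiable under mild conditions (Hall and Zhou, 2003; Allman et al., 2009). Saeed et al. (2020) describe the independencies of mixtures of DAGs, and Varıcı et al. (2024) study their recovery by intervention. Liu et al. (2025) develop the kernel approach further. Kanamori et al. (2026) recover marginally independent components from several mixtures with different weights.

The closest identifiability result is that of Mazaheri et al. (2026). They generically identify a DAG shared by \(k\) latent classes, up to Markov equivalence, when there are enough variables relative to \(k\) and the degree. They also note that a complete graph, or \(2^m\) classes, can explain any binary distribution. Montúfar (2013) determines exactly how many product components are needed for this. Our ambiguity needs only two classes, and each graph may omit half of all edges.

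Our criterion uses the parametrizing sets of Hu and Evans (2020). Evans (2018, 2020) studies tangent spaces of single graphical models at independence, and Alexandr et al. (2024) compute dimensions of mixtures of a decomposable model. On finite state spaces, adding tangent spaces already suggests that our criterion is sufficient. Working with one interaction at a time, however, gives only exponential bounds. To our knowledge, the nonparametric characterization and the three matching orders are new. Borrowed techniques are credited where they are used.

## 2 Theory

### 2.1 Interactions, Free Sets, and Covering Tuples

Let \(V\) be a set of \(m\ge2\) vertices. We work with bounded densities on \([0,1]^V\), with the topology of the essential supremum norm \(\|\cdot\|\). Let \(\mathcal B(r)\) be the set of densities with \(\|p-1\|<r\).

The operator \(E_T\) integrates out the coordinates in \(T\), and \(f^R=E_{V\setminus R}f\) is the marginal on \(R\). The Hoeffding decomposition is
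\[
f=\sum_{S\subseteq V}f_S,\qquad f_S=\prod_{j\in S}(I-E_j)\,f^S .
\]
The *interaction* \(f_S\) depends only on \(x_S\) and integrates to zero in each of those coordinates.

For ancestral graphs we follow Richardson and Spirtes (2002). A density is *Markov* if it satisfies all independencies given by m-separation, and *faithful* if it satisfies exactly those. Let \(V_0\) be the set of endpoints of undirected edges. No arrowhead points into \(V_0\), so for each graph we fix an order in which \(V_0\) comes first and parents precede children.

Write \(\mathrm{an}(S)\) for the closure of \(S\) under parents. Write \(\mathrm{ant}(S)\subseteq\mathrm{an}(S)\cup V_0\) for its closure under parents and undirected neighbors. A *district* of a set \(R\) is a connected component under the bidirected edges within \(R\). The *augmented graph* of \(R\) joins two vertices when some path between them within \(R\) has only colliders in its interior.

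We use the following criterion (Richardson and Spirtes, 2002, Theorem 3.18): \(A\) and \(B\) are m-separated by \(C\) exactly when \(C\) separates them in the augmented graph of \(\mathrm{ant}(A\cup B\cup C)\). Note that if \(R\) is closed under parents and \(\Delta\) is one of its districts, then \(\Delta\cup\mathrm{pa}(\Delta)\) is a clique of its augmented graph.

**Definition 1.** A nonempty set \(S\) is *constrained* in an ancestral graph if some distinct \(a,b\in S\) are m-separated by a set \(C\supseteq S\setminus\{a,b\}\). Otherwise it is *free*. A tuple \((\mathcal A_1,\dots,\mathcal A_k)\) is *covering* if every nonempty set is free in at least one \(\mathcal A_i\).

Free sets are the parametrizing sets of Hu and Evans (2020, Proposition 3.3). We need their description in the following form. Put \(\mathrm{mb}(S)=\Delta\cup\mathrm{pa}(\Delta)\), where \(\Delta\) is the district of \(\mathrm{an}(S)\) containing the last vertex of \(S\). Among sets with the same last vertex, \(\mathrm{mb}\) is increasing.

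**Lemma 2.** *Let \(v\) be the last vertex of \(S\). If \(v\in V_0\), then \(S\) is free exactly when it is a clique. Otherwise, \(S\) is free exactly when \(S\subseteq\mathrm{mb}(S)\).*

*Proof.* First, \(S\) is free exactly when it is a clique in the augmented graph of \(\mathrm{ant}(S)\). Indeed, adjacencies there persist in the augmented graph of any larger set, while nonadjacent \(a,b\) are separated by \(\mathrm{ant}(S)\setminus\{a,b\}\).

If \(v\in V_0\), all edges within \(\mathrm{ant}(S)\) are undirected, which gives the first claim. Otherwise, every edge at \(v\) within \(\mathrm{ant}(S)\) has an arrowhead at \(v\). Hence \(v\) and its augmented neighbors form exactly the clique \(\mathrm{mb}(S)\). ∎

In a bidirected graph, the free sets are therefore the connected sets. A graph or its complement is always connected, and this applies to every induced subgraph. Thus **two bidirected graphs are covering exactly when their union is complete**.

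We next record two consequences of a constraint. Throughout, \(z_j\in\mathbb F_2^N\) denotes the first \(N\) binary digits of \(x_j\).

**Lemma 3.** *Let \(q=1+f\) be a bounded density under which \(X_a\) and \(X_b\) are independent given \(X_C\).*

*(i) If \(\{a,b\}\subseteq S\subseteq C\cup\{a,b\}\), then*
\[
f_S=\big(f^{aC}f^{bC}-f^{abC}f^C\big)_S. \tag{1}
\]

*(ii) If \(\psi=(-1)^{\langle z_a,z_b\rangle}\alpha(x_a,x_C)\beta(x_b,x_C)\), where \(\alpha\) and \(\beta\) take values \(\pm1\), then \(|\int q\psi|\le2^{-N/2}\|q\|\).*

*Proof.* For (i), take the \(S\)-interaction of \(q^{abC}q^C=q^{aC}q^{bC}\).

Part (ii) is Lindsey's lemma. By orthogonality of characters, the kernel \((-1)^{\langle z_a,z_b\rangle}\) has operator norm \(2^{-N/2}\) on \(L^2[0,1]\). For fixed \(x_C\), we have \(q^{abC}=u(x_a)v(x_b)\) with \(\|u\|_2\|v\|_2\le\|q\|\). Apply the operator bound and integrate over \(x_C\). ∎

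### 2.2 Assigning Interactions to Graphs

We will assign each interaction of the pooled density to a graph in which it is free. To keep norms small, we assign interactions in large groups.

**Definition 4.** A *cell* is a family \(c=[D_c,W_c]=\{S:D_c\subseteq S\subseteq W_c\}\) with \(\emptyset\ne D_c\subseteq W_c\). It is *admissible* for a graph if all its sets are free and the last vertex \(v_c\) of \(W_c\) lies in \(D_c\). Its projection is
\[
\Pi_cf=\sum_{S\in c}f_S=\prod_{j\in D_c}(I-E_j)\,f^{W_c},
\]
which has norm at most \(2^{|D_c|}\).

**Lemma 5.** *For a covering tuple of \(k\ge2\) graphs, the nonempty subsets of \(V\) can be partitioned into cells, each admissible for some \(\mathcal A_{i(c)}\), such that \(M=\sum_c2^{|D_c|}\) is at most*

- *\(3^m\) in general;*
- *\(2m\) if all the graphs are DAGs;*
- *\(m^{O(k^4\log m)}\) if no graph has an undirected edge.*

*Proof.* In general, use the cells \([S,S]\).

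For DAGs, start with \(W=V\). This set is free in some DAG, where its last vertex \(u\) has all of \(W\setminus\{u\}\) as parents. Hence \([\{u\},W]\) is admissible. Remove \(u\) and repeat. For some enumeration of \(V\), the resulting cells are
\[
c_t=[\{u_t\},\{u_1,\dots,u_t\}],\qquad 1\le t\le m. \tag{2}
\]

For the last case we adapt the elimination argument in Yannakakis's (1991) protocol for clique versus independent set. We ask questions "is \(u\in S\)?" about an unknown nonempty set \(S\), making all choices deterministically. Let \(D\) contain the vertices answered yes, and let \(W\) contain all vertices not answered no. The final states \([D,W]\) will form the partition.

First find the last vertex of \(S\) in each of the \(k\) orders, by asking in decreasing order. This takes at most \(k\) positive answers. From then on, maintain
\[
B_i=\{b\in W:\ b\notin\mathrm{mb}_i(D\cup\{b\})\}.
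\]
These sets only shrink. If some \(B_i\) is empty, then \([D,W]\) is admissible for \(\mathcal A_i\), by monotonicity and Lemma 2, and we stop.

Otherwise perform the following round, using \(D,B_1,\dots,B_k\) as they are at its start. Color each \((b_1,\dots,b_k)\in\prod_iB_i\) by an index \(i\) for which \(D\cup\{b_1,\dots,b_k\}\) is free in \(\mathcal A_i\). Some color, say \(k\), has density at least \(1/k\). Put \(\eta=k^{-2}\).

For \(t=1,\dots,k-1\), suppose we have found \(b_1,\dots,b_{t-1}\in S\) whose extensions have color \(k\) with density at least \(1/k-(t-1)\eta\). By averaging, at least an \(\eta\) fraction of the choices of \(b_t\in B_t\) keep this density at least \(1/k-t\eta\). Ask about these choices until the first yes. If there is none, they have all left \(W\), and the round ends.

If instead we find \(b_1,\dots,b_{k-1}\), then at least an \(\eta\) fraction of \(B_k\) completes a tuple of color \(k\). By Lemma 2, these vertices now leave \(B_k\).

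Each round thus has fewer than \(k\) positive answers and removes at least an \(\eta\) fraction of some \(B_i\). There are at most \(k(k^2\ln m+1)\) rounds, so \(|D|\le d=O(k^4\log m)\) at termination. A final state is determined by \(D\), since running the procedure on \(S=D\) reaches it. Hence \(M\le(2m)^d\). ∎

### 2.3 Markov Densities with Prescribed Interactions

Simply adding the assigned interactions does not give a Markov density, because (1) forces product terms. Sums of such products appear in the discrete parametrizations of Drton and Richardson (2008) and Evans and Richardson (2014). The point of the next construction is that its bounds do not depend on \(m\).

**Lemma 6.** *Fix an ancestral graph and a finite list of admissible cells, possibly overlapping. For \(g=(g_c)\) with \(\Pi_cg_c=g_c\), put \(|g|=\sum_c\|g_c\|\). There is an analytic map \(\Phi\) from \(\{|g|<1/4\}\) to positive Markov densities such that*
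\[
\Phi(g)=1+\sum_cg_c+Q(g),\qquad \|Q(g)\|\le C_0|g|^2,\qquad\|Q'(g)\|\le C_0|g|,
\]
*where \(C_0\ge4\) is an absolute constant. Setting \(g_c=0\) has the same effect as deleting \(c\).*

*Proof.* Call \(c\) undirected if \(v_c\in V_0\), and directed otherwise. For distinct directed cells, define
\[
\Gamma(c,c')=\{u\in V:\ v_c,v_{c'}\text{ lie in one district of }\mathrm{an}(D_c\cup D_{c'}\cup\{u\})\}.
\]
For a set \(\mathcal I\) of directed cells, put \(\Gamma(c,\mathcal I)=\bigcup_{c'\in\mathcal I\setminus\{c\}}\Gamma(c,c')\). Let \(G\) be the sum of \(g_c\) over undirected cells. Define
\[
F=\sum_{\mathcal I}\prod_{c\in\mathcal I}E_{\Gamma(c,\mathcal I)}g_c,
\qquad
\Phi(g)=\frac{e^G}{\int e^G}\,F,
\]
where the empty set \(\mathcal I\) contributes 1.

*Bounds.* Allow complex \(g\) with \(s=|g|\le1/2\). The terms of \(F\) with \(|\mathcal I|\ge2\) have total norm at most \(e^s-1-s\le s^2\). The same bound holds for \(e^G-1-G\). Since \(\int G=0\), the denominator is within \(s^2\) of 1. Thus \(\|Q(g)\|=O(s^2)\), and Cauchy's estimate bounds the derivative for \(s<1/4\). For real \(g\), positivity follows from \(\|F-1\|<1\).

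*Marginals.* Expanding into interactions writes \(F\) as the sum of \(\prod_{c\in\mathcal I}(g_c)_{S_c}\) over all families of sets \(S_c\in c\) that are pairwise *compatible*, meaning that
\[
(S_c\cup S_{c'})\cap\Gamma(c,c')=\emptyset .
\]
Let \(R\supseteq V_0\) be closed under parents. We claim that \(F^R\) is the sum over those families whose sets all lie in \(R\).

Integrate out \(V\setminus R\) in decreasing order. When \(u\) is reached, it has no proper descendant among the remaining vertices. Suppose \(u\in S_c\) in a remaining term. Since \(D_c\cup\{u\}\) is free, \(u\in\mathrm{mb}(D_c\cup\{u\})\). As \(u\) has no child in \(\mathrm{an}(D_c\cup\{u\})\), it lies in the district of \(v_c\) there.

If also \(u\in S_{c'}\), the same reasoning gives \(u\in\Gamma(c,c')\), contradicting compatibility. So exactly one factor depends on \(x_u\), and the term integrates to zero. This proves the claim. Taking \(R=V_0\) gives \(F^{V_0}=1\), so \(\int\Phi(g)=1\).

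*Markov property.* Assign a set \(S_c\subseteq R\) to the district \(\Delta\) of \(R\) containing \(v_c\). By Lemma 2, \(S_c\subseteq\Delta\cup\mathrm{pa}(\Delta)\). Sets assigned to different districts come from different cells. They are also compatible, because \(\mathrm{an}(D_c\cup D_{c'}\cup\{u\})\subseteq R\) for every \(u\in R\). Hence \(F^R\) factors over the districts outside \(V_0\), with one function of \(x_{\Delta\cup\mathrm{pa}(\Delta)}\) for each district.

Now let \(R_0=\mathrm{ant}(A\cup B\cup C)\) and \(R=R_0\cup V_0\). All these district factors involve only \(R_0\). Each undirected cell has a clique \(W_c\), which is either contained in \(R_0\) or disjoint from it. Integrating out \(V_0\setminus R_0\) therefore leaves a factorization over cliques of the augmented graph of \(R_0\). Separation in that graph implies conditional independence. ∎

**Lemma 7.** *If the list includes \([S,S]\) for every free set \(S\), then \(\Phi(g)\) is faithful on an open dense subset of \(\{|g|<1/4\}\).*

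*Proof.* We first show that every Markov density \(q\) sufficiently close to 1 is a value of \(\Phi\). Use only the cells \([S,S]\), once each. The map \(g\mapsto(\Phi(g)_S)_{S\text{ free}}\) has identity derivative at zero. By the inverse function theorem, some small \(g\) reproduces the free interactions of \(q\). If two Markov densities \(1+f,1+\tilde f\in\mathcal B(\delta)\) have the same free interactions, summing (1) over constrained sets gives
\[
\|f-\tilde f\|\le4^{m+1}\delta\,\|f-\tilde f\|.
\]
For small \(\delta\) they are equal, so \(\Phi(g)=q\).

Next, each independence not implied by the graph fails for some Markov density arbitrarily close to 1. We use two standard results. There is a DAG with additional latent vertices and selection vertices \(\Sigma\) in which d-separation given \(C\cup\Sigma\) agrees on \(V\) with m-separation given \(C\) (Richardson and Spirtes, 2002, Section 6). Almost every binary parametrization of a DAG is faithful (Meek, 1995).

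Choose a faithful parametrization close to uniform. Conditioning on a suitable value of \(\Sigma\) gives a Markov law on \(\{0,1\}^V\) that violates the chosen independence. Spread each bit independently and uniformly over the corresponding half of \([0,1]\).

Thus, for each non-implied independence, the analytic map
\[
g\mapsto\Phi(g)^{ABC}\Phi(g)^C-\Phi(g)^{AC}\Phi(g)^{BC}
\]
is not identically zero. Its zero set is closed and nowhere dense in the ball. There are finitely many such maps. ∎

### 2.4 The Splitting Theorem

**Definition 8.** Fix graphs \(\mathcal A_1,\dots,\mathcal A_k\), with \(k\ge2\), and positive weights \(w_i\) summing to 1. A *splitting* of \(p\) is a representation \(p=\sum_iw_ip_i\) in which \(p_i\) is a density Markov to \(\mathcal A_i\). It is *faithful* if each \(p_i\) is faithful. A *splitting rule* chooses a splitting for each density in an open set. It is *\(K\)-Lipschitz* if each map \(p\mapsto p_i\) is, and *normalized* if it sends 1 to \((1,\dots,1)\).

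**Theorem 9.** *Let \(w=\min_iw_i\).*

*(i) If the tuple is not covering, the bounded densities that have a splitting, with any weights, form a nowhere dense set.*

*(ii) If the tuple is covering, there is a normalized \(K\)-Lipschitz splitting rule on \(\mathcal B(r)\). Moreover, every density in an open dense subset of \(\mathcal B(r)\) has a faithful splitting. One can take:*

| Graphs | \(K\) | \(r\) |
|---|---|---|
| DAGs | \(2m/w\) | \(w/(16m)\) |
| No undirected edges | \(m^{O(k^4\log m)}/w\) | \(w^2m^{-O(k^4\log m)}\) |
| All ancestral graphs | \(O(3^m/w)\) | \(\Omega(w^29^{-m})\) |

*Proof.* (i) Let \(S\) be constrained in every graph, and put
\[
\psi_N=\prod_{\{a,b\}\subseteq S,\ a\neq b}(-1)^{\langle z_a,z_b\rangle}.
\]
In any splitting, \(0\le w_ip_i\le p\). Lemma 3(ii) therefore gives
\[
\Big|\int p\psi_N\Big|\le k2^{-N/2}\|p\|\qquad\text{for all }N. \tag{3}
\]
These conditions define a closed set. Suppose \(p\) satisfies them, and put
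\[
\tilde p=(1-\delta)p+\delta\,\frac{1+\psi_N}{\int(1+\psi_N)}.
\]
Since \(\int\psi_N\to0\), this density is within \(O(\delta)\) of \(p\). But \(\int\tilde p\psi_N\to\delta\), so it violates (3) for large \(N\). The closed set thus has empty interior.

(ii) Take the partition of Lemma 5. Let \(\Phi_i\) be the map of Lemma 6 for the cells assigned to \(\mathcal A_i\). Write
\[
\Psi(g)=\sum_iw_i\Phi_i(g)=1+\Lambda g+\bar Q(g),\qquad \Lambda g=\sum_cw_{i(c)}g_c .
\]
The remainder \(\bar Q\) has mean zero and satisfies the bounds of Lemma 6. Since the cells form a partition, \(\Lambda\) is an isomorphism onto the mean-zero functions, with \(\|\Lambda^{-1}\|\le L:=M/w\).

Put \(s=1/(2C_0L)\) and \(r=s/(2L)\). For \(p\in\mathcal B(r)\), the map
\[
g\mapsto\Lambda^{-1}\big(p-1-\bar Q(g)\big)
\]
sends \(\{|g|\le s\}\) into itself and contracts by a factor \(1/2\). Its fixed point \(g(p)\) satisfies \(\Psi(g(p))=p\), vanishes at \(p=1\), and is \(2L\)-Lipschitz in \(p\). Thus \(p_i=\Phi_i(g(p))\) is a normalized \(3L\)-Lipschitz rule. The derivative \(\Psi'(g(p))\) is invertible by a Neumann series. This gives the last two rows.

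For DAGs, use the cells (2), with labels \(i(t)\). Districts are singletons, so \(\Phi_i(g)=\prod_{t:i(t)=i}(1+g_t)\). We can solve explicitly:
\[
p_{i,t}=1+\frac1{w_i}\sum_{t'\le t,\ i(t')=i}\Pi_{c_{t'}}p,
\qquad
g_t=\frac{\Pi_{c_t}p}{w_{i(t)}\,p_{i(t),t-1}}.
\]
On \(\mathcal B(w/(16m))\), we have \(p_{i,t}\ge7/8\) and \(|g|\le1/7\). The products telescope to \(\Phi_i(g)=p_{i,m}\), which is \(2m/w\)-Lipschitz in \(p\). The derivative \(\Psi'(g)\) is triangular with respect to the cells. Its diagonal entries multiply by \(w_{i(t)}p_{i(t),t-1}\), so it is again invertible.

Finally, enlarge each graph's list by all cells \([S,S]\) with \(S\) free. At \((g(p),0)\), the enlarged map \(\Psi\) has an invertible partial derivative in the original parameters. It is therefore an open map near that point. By Lemma 7, the parameters making all components faithful are open and dense. Their image contains an open set with \(p\) in its closure. This holds for every \(p\in\mathcal B(r)\). ∎

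There are finitely many tuples for given \(m\) and \(k\). Hence, for a generic density near independence, the tuples that explain it faithfully are exactly the covering tuples. This collection does not depend on the density.

### 2.5 Matching Lower Bounds

We need two preparatory lemmas. For an \(n\times n\) matrix \(H\), let \(\tau(H)\) be the sum of its singular values divided by \(n\). This is a norm, and it is multiplicative under tensor products. For a function on a cube \(\{\pm1\}^J\), write \(\hat f(S)\) for its coefficient at \(\theta^S=\prod_{j\in S}\theta_j\). The first lemma uses Rudin's (1962) averaging argument.

**Lemma 10.** *Let \(T\) map a ball of mean-zero functions on \(\{\pm1\}^J\) to functions on the same cube, and suppose it is \(K\)-Lipschitz in the supremum norm. Associate sets \(S_x,S'_y\subseteq J\) with the rows and columns of \(H\). Suppose that each \(S_{xy}=S_x\cup S'_y\) is a nonempty disjoint union, and that*
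\[
\widehat{Tf}(S_{xy})=H_{xy}\hat f(S_{xy})\qquad\text{for all }f,x,y. \tag{4}
\]
*Then \(K\ge\tau(H)/2\).*

*Proof.* By Rademacher's theorem, \(T\) is differentiable somewhere. Subtracting the mean and then applying this derivative gives a linear operator of norm at most \(2K\) that satisfies (4).

Average its conjugates under translations of the cube. The result still satisfies (4), and it is convolution with a signed measure \(\nu\) with \(\sum_\theta|\nu(\theta)|\le2K\). Hence
\[
H_{xy}=\sum_\theta\nu(\theta)\,\theta^{S_x}\theta^{S'_y}.
\]
Every rank-one sign matrix has \(\tau=1\), so \(\tau(H)\le2K\). ∎

A *rectangle* is a set of rows times a set of columns. The next lemma combines known ideas from communication complexity: list non-equality (Mehlhorn and Schmidt, 1982) and the Hölder bound for trace norms (Cheung et al., 2025). Incidence matrices with large norm and cheap randomized tests also appear in Adibelli and Tomon (2026), building on work of Goh and Hatami.

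**Lemma 11.** *For every \(\ell=8^j\) with \(j\ge1\), there is a square Boolean matrix \(H\) with \(\tau(H)\ge2^{\ell^2}\) that is covered by \(2^{O(\ell)}\) rectangles, on each of which it is constant.*

*Proof.* Garcia and Stichtenoth (1996) construct a function field over \(\mathbb F_{64}\) with genus at most \(\ell\) and at least \(7\ell\) rational places. Fix one such place \(P\), and choose \(6\ell\) others for evaluation.

Let \(\mathcal L\) and \(\mathcal L'\) be the spaces of functions with no poles except at \(P\), of order at most \(2\ell\) and \(4\ell\) respectively. By Riemann–Roch, \(d=|\mathcal L|\ge64^\ell\) and \(n=|\mathcal L||\mathcal L'|=2^{O(\ell)}\). A nonzero element of \(\mathcal L'\) has at most \(4\ell\) zeros, so it is nonzero at a third or more of the evaluation places.

Index a matrix \(G\) by \(\mathcal L\times\mathcal L'\), with entry 1 at \(((\alpha,\beta),(\alpha',\beta'))\) if \(\alpha\alpha'=\beta+\beta'\), and 0 otherwise. Every row and column has \(d\) ones, and distinct rows share at most one. Its singular values thus satisfy \(\sum\sigma^2=nd\) and \(\sum\sigma^4\le2nd^2\). Hölder's inequality gives
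\[
\tau(G)\ge\frac{(nd)^{3/2}}{n(2nd^2)^{1/2}}=\sqrt{d/2}.
\]
Let \(H=(\mathbf 1-G)^{\otimes\ell}\), where \(\mathbf 1\) is the all-ones matrix. Then \(\tau(H)\ge(\sqrt{d/2}-1)^\ell\ge2^{\ell^2}\).

The zeros of \(H\) are covered by \(\ell n\) rectangles: fix a tensor coordinate and its row value, and require the column value to be incident to it.

At a one of \(H\), all \(\ell\) functions \(\alpha_t\alpha'_t-\beta_t-\beta'_t\) are nonzero. A random \(\ell\)-tuple of evaluation places witnesses this with probability at least \(3^{-\ell}\). There are \(2^{O(\ell^2)}\) entries, so by a union bound some list of \(O(\ell^23^\ell)\) tuples witnesses every one. Fixing a tuple and the \(4\ell\) evaluated values defines a rectangle. The rectangles that witness all \(\ell\) inequalities cover the ones, and there are \(2^{O(\ell)}\) of them. ∎

**Theorem 12.** *For all sufficiently large \(m\), there are covering pairs of the following kinds. The conclusions hold for any positive weights.*

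*(i) Two DAGs for which every splitting rule on a nonempty open set has Lipschitz constant \(\Omega(m)\). Some density within \(O(1/m)\) of 1 has no splitting.*

*(ii) A bidirected graph and its complement for which every splitting rule on a nonempty open set has Lipschitz constant \(m^{\Omega(\log m)}\).*

*(iii) An undirected graph and a bidirected graph for which every normalized splitting rule has Lipschitz constant \(2^{\Omega(m)}\).*

*Proof.* In (i) and (ii), one vertex is named 0. For \(j\ne0\), put
\[
\zeta_j=\eta_j(-1)^{\langle z_0,z_j\rangle},
\]
where \(\eta_j\) is the sign given by digit \(N+1\) of \(x_j\). Under the uniform density, the \(\zeta_j\) are independent fair signs. Choose a density \(p^*\) in the domain of the rule that is bounded away from zero, and let \((p_1^*,p_2^*)\) be its splitting. Terms \(o(1)\) refer to \(N\to\infty\) with \(m\) fixed.

(i) Use vertices \(0,\dots,n\), where \(n=m-1\). For \(s<t\), put \(s\to t\) in \(\mathcal A_1\) if \(t\) is odd, and in \(\mathcal A_2\) if \(t\) is even. Every set is free in the graph indicated by the parity of its largest vertex.

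We use the classical example showing that martingale transforms are unbounded on \(L^1\). For \(1\le t\le n\), put
\[
h_t=\zeta_t\prod_{1\le s<t}(1+\zeta_s),\qquad h=\sum_{t\text{ odd}}h_t .
\]
Then \(\int h=0\), and \(\sum_th_t=\prod_t(1+\zeta_t)-1\) has \(L^1\) norm at most 2.

Let \(Y\) be the event that the first negative sign has an even index. That index equals \(t\) with probability \(2^{-t}\), and for even \(t\) we then have \(h\ge2^{t-2}\). Hence \(\int_Yh\ge\lfloor n/2\rfloor/4\).

In the graph where \(t\) has no parents, \(X_t\) is independent of \((X_0,\dots,X_{t-1})\). Apply Lemma 3(ii) to each monomial of \(h_t\). For any splitting of \(p=p^*+\varepsilon(1_Y-\int1_Y)\), we obtain
\[
\frac{\varepsilon\lfloor n/2\rfloor}{4}\le\int(p-p^*)h
=w_1\int(p_1-p_1^*)\sum_th_t+o(1)
\le2w_1\|p_1-p_1^*\|+o(1).
\]
Taking \(\varepsilon\) small and \(N\to\infty\) gives \(K\ge\lfloor n/2\rfloor/8\).

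For the second claim, take \(p^*=p_1^*=p_2^*=1\) and \(\varepsilon\le1\). Then \(w_ip_i\le2\), so the right side is at most \(4+o(1)\), uniformly over splittings. No splitting exists if \(\varepsilon>16/\lfloor n/2\rfloor\) and \(N\) is large.

(ii) Take \(H\) and its cover from Lemma 11. We encode rectangles as vertices, as in Yannakakis (1991). The bidirected graph \(\mathcal A_1\) has the vertex 0 and one vertex for each rectangle. Join 0 and all the 1-rectangles into a clique. Join a 1-rectangle to a 0-rectangle when they share a column. Add no other edges, and let \(\mathcal A_2\) be the complement.

Let \(S_x\) consist of the 1-rectangles using row \(x\), and \(S'_y\) of the 0-rectangles using column \(y\). Consider the subgraphs induced on \(S_{xy}\cup\{0\}\).

- If \(H_{xy}=1\), a rectangle containing \((x,y)\) shares column \(y\) with every member of \(S'_y\). It is therefore isolated in \(\mathcal A_2\).
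- If \(H_{xy}=0\), a rectangle containing \((x,y)\) shares row \(x\) with every member of \(S_x\), so it shares no column with any of them. It is therefore isolated in \(\mathcal A_1\).

For \(f\) in a small ball of mean-zero functions on the cube, define
\[
T_Nf=w_1\,\mathbb E\big[p_1(p^*+f(\zeta))-p_1^*\ \big|\ \zeta\big],
\]
where \(p_1(\cdot)\) is the rule's first component and the expectation is under the uniform density. These maps are \(K\)-Lipschitz and vanish at zero.

Apply Lemma 3(ii) to the isolated rectangle and vertex 0, conditioning on the rest of \(S_{xy}\). If \(H_{xy}=0\), the first component has integral \(o(1)\) against \(\zeta^{S_{xy}}\). If \(H_{xy}=1\), the second does. Thus \(T_N\) satisfies (4) up to \(o(1)\). By Arzelà–Ascoli, a subsequential limit satisfies it exactly. Lemma 10 gives \(K\ge2^{\ell^2-1}\).

The graphs have \(2^{O(\ell)}\) vertices. Choose the largest \(\ell\) that fits within \(m\) vertices and pad \(\mathcal A_1\) with isolated vertices. Then \(\ell=\Omega(\log m)\).

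(iii) Use vertices \(a_0,\dots,a_n,b_0,\dots,b_n\), and call \(\{a_t,b_t\}\) a matched pair for \(t\ge1\). If \(m\) is odd, add one more unmatched \(a\)-vertex. Let \(\mathcal A_1\) be the complete undirected graph with the matched pairs removed. Let \(\mathcal A_2\) be bidirected, with a clique on the \(a\)-vertices, a clique on the \(b\)-vertices, and the matched pairs as further edges.

A set with no matched pair is a clique of \(\mathcal A_1\). A set containing one is connected in \(\mathcal A_2\). So the pair is covering.

For \(x,y\subseteq\{1,\dots,n\}\), put \(S_x=\{a_0\}\cup\{a_t:t\in x\}\) and \(S'_y=\{b_0\}\cup\{b_t:t\in y\}\). Let \(H_{xy}\) indicate that \(x\cap y=\emptyset\). Then \(S_{xy}\) is constrained in \(\mathcal A_1\) if \(H_{xy}=0\), and in \(\mathcal A_2\) if \(H_{xy}=1\).

Let \(\xi_j\) be the sign given by the first digit of \(x_j\), and define
\[
T_\varepsilon f=\frac{w_1}{\varepsilon}\,\mathbb E\big[p_1(1+\varepsilon f(\xi))-1\ \big|\ \xi\big].
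\]
By normalization, both components are \(1+O(\varepsilon)\). By (1), their constrained interactions are \(O(\varepsilon^2)\). A subsequential limit as \(\varepsilon\to0\) is therefore \(K\)-Lipschitz and satisfies (4). Finally,
\[
H=\begin{pmatrix}1&1\\1&0\end{pmatrix}^{\otimes n},\qquad \tau(H)=(\sqrt5/2)^n,
\]
and Lemma 10 applies. ∎

Repeating the second graph gives the same bounds, with the same proofs, for any fixed \(k\ge2\). Together, Theorems 9 and 12 establish the table in the introduction.

## 3 Applications

### 3.1 Recovering the Subpopulation Graphs

Each bidirected graph is its own representative in the sense of Markham et al. (2022). Let \(d_H\) count the unordered vertex pairs on which two such graphs differ. Its maximum, \(\binom m2\), is attained exactly by complementary graphs.

**Corollary 13.** *For some \(r=m^{-O(\log m)}\), every \(p\) in an open dense subset of \(\mathcal B(r)\) has the following properties.*

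*(i) The ordered pairs of bidirected graphs for which \(p\) has a faithful splitting with equal weights are exactly the \(3^{\binom m2}\) pairs whose union is complete.*

*(ii) Suppose a possibly randomized method is given \(p\) and returns at most \(R\) graphs. For every \(\delta>0\), some such splitting into complementary graphs has the following property. With probability at least*
\[
1-2R\exp\!\Big(-2\delta^2\tbinom m2\Big),
\]
*every returned graph is at distance at least \((\tfrac12-\delta)\binom m2\) from both true graphs.*

*(iii) Every estimator of the distance between the two true graphs has expected absolute error at least \(\frac12\binom m2\) for some splitting in (i).*

*Proof.* Part (i) follows from Theorem 9 by intersecting finitely many open dense sets.

For (ii), choose a bidirected graph \(\mathcal U\) uniformly, and split \(p\) faithfully into \(\mathcal U\) and its complement. The output is independent of \(\mathcal U\). The distance from each returned graph to \(\mathcal U\) is therefore binomial with parameters \(\binom m2\) and \(1/2\). Its distance to the complement is \(\binom m2\) minus this value. Apply Hoeffding's inequality and a union bound, then fix a suitable \(\mathcal U\).

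For (iii), both distance 0 and distance \(\binom m2\) occur in (i). ∎

These bounds hold at every sample size, since samples can be simulated from \(p\). They also survive small perturbations of the component densities, since the set of ambiguous mixtures is open. Preferring fewer edges among the pairs in (i) does not help: the minimizers are all \(2^{\binom m2}\) complementary pairs.

### 3.2 Distance Covariance in Disjoint Clusters

The dependence contribution kernel is built from pairwise distance covariances, and kernel \(k\)-means returns disjoint clusters. At this level of description, the ambiguity has a radius independent of \(m\).

**Theorem 14.** *Let \(m\ge3\), and let \(P\) have uniform marginals and a density with \(\|p-1\|\le1/2602\). For every graph \(\mathcal U\) on \(V\), there is a measurable set \(Y\) with \(P(Y)=1/2\) such that, for \(j\neq j'\),*
\[
\mathrm{dCov}_{P(\cdot\mid Y)}(X_j,X_{j'})=
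\begin{cases}2\,\mathrm{dCov}_P(X_j,X_{j'})&\text{if }jj'\text{ is an edge of }\mathcal U,\\0&\text{otherwise.}\end{cases}
\]
*The same statement holds for the complement of \(Y\) and the complement of \(\mathcal U\).*

*Proof.* For \(|S|=2\), let \(\sigma_S=1\) on edges and \(\sigma_S=-1\) otherwise. For bounded \(h\) with interactions only of order at most two, put \(h^\sigma=\sum_{|S|=2}\sigma_Sh_S\). We first prove
\[
\|h^\sigma\|_1\le2601\,\|h\|_1, \tag{5}
\]
an explicit case of the unconditionality studied by Bourgain (1980).

Put \(h(\theta)=\sum_S\theta^Sh_S=\prod_j(\theta_jI+(1-\theta_j)E_j)h\). For \(\theta\in[0,1]^V\), this operation contracts \(L^1\). Given a sign vector \(\theta\), replace its negative entries by \(t\). The resulting function is quadratic in \(t\), and every quadratic satisfies
\[
q(-1)=6q(0)-8q(1/2)+3q(1).
\]
Hence \(\|h(\theta)\|_1\le17\|h\|_1\). The operation is an involution, so also \(\|h\|_1\le17\|h(\theta)\|_1\).

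Let \(s(h)=(\sum_Sh_S^2)^{1/2}\). Bonami's (1970) inequality gives \(\|F\|_4\le3\|F\|_2\) for quadratic polynomials in fair signs. With Hölder's inequality, it yields the pointwise bounds \(s(h)/9\le\mathbb E_\theta|h(\theta)|\le s(h)\). Therefore
\[
\|h^\sigma\|_1\le17\|s(h^\sigma)\|_1\le17\|s(h)\|_1\le17\cdot9\cdot17\,\|h\|_1,
\]
which is (5).

By (5) and Hahn–Banach, the functional \(h\mapsto\int(p-1)h^\sigma\) is represented by a function \(g\) with \(\|g\|\le2601/2602\). Thus
\[
|g|\le p,\qquad g_S=0\ \ (|S|\le1),\qquad g_S=\sigma_Sp_S\ \ (|S|=2). \tag{6}
\]

We obtain disjoint clusters by an extreme point argument, in the spirit of Gutmann et al. (1991). The solutions of (6) form a nonempty weak-* compact convex set. Let \(g\) be an extreme point, and suppose \(|g|\le p-\delta\) on a set \(B\) of positive measure, for some \(\delta>0\).

By continuity of translation, there are \(t>0\) and a set \(B'\) of positive measure whose eight translates \(B'+te\), for \(e\in\{0,1\}^3\times\{0\}^{m-3}\), are disjoint subsets of \(B\). The function
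\[
\phi=\sum_e(-1)^{e_1+e_2+e_3}1_{B'+te}
\]
integrates to zero along each of the first three coordinates. It therefore has no interactions of order at most two. Both \(g+\delta\phi\) and \(g-\delta\phi\) satisfy (6), a contradiction.

Hence \(|g|=p\) almost everywhere. Put \(Y=\{g=p\}\). Then \(P(Y)=1/2\), and the two conditional densities are \(p\pm g\). They have uniform marginals and pair interactions \((1\pm\sigma_S)p_S\). Distance covariance is a norm of the difference between a joint law and the product of its marginals, so the result follows. ∎

If every pair is dependent under \(P\), the two clusters have pairwise dependence graphs exactly \(\mathcal U\) and its complement. Finding clusters with opposite dependence patterns therefore cannot, by itself, establish that they correspond to the generating subpopulations.

## 4 Discussion

The Markov condition, faithfulness, and separation in Hamming distance do not suffice for causal clustering. Near independence, every covering tuple explains a generic population faithfully, and this includes every pair of bidirected graphs at maximal distance. A recovery theorem must exclude these populations or use further information, such as sparsity, a functional form, interventions, or several mixtures.

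Our results have three limits. First, we determine the order of the splitting radius only for DAGs, where it is \(\Theta(1/m)\). With latent confounding, the matching bounds concern the Lipschitz constant, and the worst-case radius remains between \(m^{-O(\log m)}\) and \(O(1/m)\). Second, the exponential lower bound assumes a normalized rule, whereas the other two hold on every open set. Third, we treat ancestral graphs as conditional independence models, without the further constraints that a particular latent DAG may impose. Theorem 14 prescribes only pairwise independencies.

Non-covering tuples impose constraints on the pooled density, by Theorem 9(i). When those constraints identify the individual graphs remains open.

## References

- Adibelli, A. and Tomon, I. (2026). Discrepancy of geometric incidences. arXiv:2608.28354.
- Alexandr, Y., Coons, J. I. and Sturma, N. (2024). Mixtures of discrete decomposable graphical models. *Algebraic Statistics* 15.
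- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de \(L^p(G)\). *Ann. Inst. Fourier* 20.
- Bourgain, J. (1980). Walsh subspaces of \(L^p\)-product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
- Cheung, T.-M., Hatami, H., Hosseini, K., Nikolov, A., Pitassi, T. and Shirley, M. (2025). A lower bound on the trace norm of Boolean matrices and its applications. *ITCS*.
- Drton, M. and Richardson, T. (2008). Binary models for marginal independence. *J. R. Stat. Soc. B* 70.
- Evans, R. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.
- Evans, R. (2020). Model selection and local geometry. *Ann. Statist.* 48.
- Evans, R. and Richardson, T. (2014). Markovian acyclic directed mixed graphs for discrete data. *Ann. Statist.* 42.
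- Garcia, A. and Stichtenoth, H. (1996). On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory* 61.
- Gutmann, S., Kemperman, J., Reeds, J. and Shepp, L. (1991). Existence of probability measures with given marginals. *Ann. Probab.* 19.
- Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31.
- Hu, Z. and Evans, R. (2020). Faster algorithms for Markov equivalence. *UAI*.
- Kanamori, T., Hirose, Y. and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.
- Liu, L., Tang, Y., Zhang, K. and Sun, Q. (2025). Causal learning for heterogeneous subgroups based on nonlinear causal kernel clustering. arXiv:2501.11622.
- Markham, A., Das, R. and Grosse-Wentrup, M. (2022). A distance covariance-based kernel for nonlinear causal clustering in heterogeneous populations. *CLeaR*. arXiv:2106.03480.
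- Mazaheri, B., Gordon, S., Rabani, Y. and Schulman, L. (2026). Causal discovery in mixtures of populations. *UAI*. arXiv:2311.07454.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Mehlhorn, K. and Schmidt, E. (1982). Las Vegas is better than determinism in VLSI and distributed computing. *STOC*.
- Montúfar, G. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika* 49.
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30.
- Rudin, W. (1962). Projections on invariant subspaces. *Proc. Amer. Math. Soc.* 13.
- Saeed, B., Panigrahi, S. and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*.
- Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P. and Tajer, A. (2024). Interventional causal discovery in a mixture of DAGs. arXiv:2406.08666.
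- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43.
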